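# Two-Sided Error Bounds for Iterated Gradients of a Quadratic on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** The function $f(x)=\frac12x^TAx+b^Tx$, with $A$ positive semidefinite and $b\ne0$, is maximized over the unit sphere by iterating its normalized gradient. For the standard initial value $b/|b|$, the distance from the iterates to a maximizer is bounded above and below, for every problem and at every step. An explicit sequence $E_k$ is given such that the distance is at least $E_k/3$ up to step $k$ and at most $3E_k$ from step $2k$ onward. No spectral gap is assumed, the constants do not depend on the dimension, and the factor 2 cannot be reduced. For the other initial values covered by Hamaker's convergence theorem, explicit upper bounds are obtained, including in the hard case.

**Keywords:** quadratic functions, iterated gradients, trust region subproblem, two-sided error bounds, renewal sequences.

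## 1. Introduction and Preliminaries

Fix a real symmetric positive semidefinite $n\times n$ matrix $A$ and a vector $b\neq0$, and consider the problem

$$\text{maximize } f(x)=\tfrac12x^TAx+b^Tx\quad\text{over}\quad S^{n-1}=\{x\in\mathbb R^n:|x|=1\}.$$

The method studied in [Hamaker, 2009] iterates the map

$$T(x)=\frac{Ax+b}{|Ax+b|},$$

normally beginning at $b/|b|$. It is an instance of the generalized power method of [Journée et al., 2010]. Theorem 1 of Hamaker's paper shows, for positive definite $A$, that the iterates converge to a maximizer if the initial value satisfies certain sign conditions. When the optimal multiplier $\mu$ exceeds the largest eigenvalue $\lambda_1$, it also shows that near the maximizer the error is governed by a linear map $B$ of norm at most $\lambda_1/\mu$. It does not say how long the iterates take to get near the maximizer, and it gives no rate when $\mu=\lambda_1$.

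Related later work mostly concerns the trust region subproblem. Convergence of suitably initialized projected and conditional gradient methods to a global solution was proved in [Beck and Vaisbourd, 2018]. Łojasiewicz exponents were found in [Gao et al., 2016] and [Jiang and Li, 2022], and for general quadratic equality constraints in [Wu and Xia, 2026]. They yield local linear or sublinear rates, with constants that depend on the problem. The asymptotic linear rate of projected gradients on the sphere, with a neighborhood in which it applies, appears in [Vu and Raich, 2022]. In [Carmon and Duchi, 2020] there are non-asymptotic upper bounds for gradient descent on the cubic-regularized problem, and bounds for the faster Krylov methods that are sharp in the worst case.

These rates are either local or worst-case. Theorem 1 below instead describes the whole run of $T$ from $b/|b|$ on each individual problem, including any stagnation near saddle points, up to a factor 3 in the error and a factor 2 in the number of steps. No earlier estimate of this kind for $b\neq0$ is known to the author. Theorem 2 adds upper bounds for other initial values.

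Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A$. Coordinates refer to an orthonormal eigenbasis $e^1,\dots,e^n$ in which all $b_i\ge0$, and $S^{n-1}_+$ is the set of unit vectors with non-negative coordinates. The map $T$ is defined on $S_+^{n-1}\cup\{0\}$ and takes this set into $S_+^{n-1}$. Let $\mu_0$ be the largest root of

$$\sum_{b_i\ne0}\frac{b_i^2}{(t-\lambda_i)^2}=1,$$

and put $\mu=\max(\mu_0,\lambda_1)>0$. The maximizers are exactly the unit vectors $w$ with $(\mu I-A)w=b$; see [Hager, 2001] or Lemma 1 of [Hamaker, 2009]. If $\mu_0\ge\lambda_1$, the maximizer is unique, and $w_i=0$ whenever $b_i=0$. The case $\mu_0<\lambda_1$ is called *degenerate*.

Dividing $A$ and $b$ by $\mu$ changes neither $T$ nor the maximizers. **From here on $\mu=1$**, and a maximizer $w$ is fixed. Thus

$$0\preceq A\preceq I,\qquad b=(I-A)w,\qquad |w|=1.$$

Define

$$P=I-ww^T,\qquad B=PAP,\qquad \beta=Pb,\qquad M=A+bw^T=I-(I-A)P.$$

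On $w^\perp$, $B$ is the linear map of Hamaker's theorem. Since $PM=B=BP$, one has $PM^j=B^jP$ for all $j\geq 0$. Put

$$u_0=1,\qquad u_k=w^TM^{k-1}b\quad(k\ge1),\qquad U_k=u_0+\dots+u_k.$$

The sequence that controls the error is

$$E_k=\min\{t_k,\sqrt{\omega_k}\},\qquad t_k=\frac{|B^{k-1}\beta|}{u_k},\qquad \omega_k=\frac1{k+1}\sum_{j=0}^kw^TA^jw. \tag{1}$$

Here $t_k$ is the tangent of the angle between $w$ and $M^{k-1}b$. Only powers of fixed matrices enter (1); the nonlinear iteration does not.

The first lemma says that $(u_k)$ is both a moment sequence and a renewal sequence. The connection between these notions goes back to [Kaluza, 1928], and part 2 is the discrete form of a renewal estimate in [Erickson, 1973].

**Lemma 1**

1. *There is a finitely supported probability measure $\rho$ on $[0,1]$ with $u_k=\int\sigma^k\,d\rho(\sigma)>0$ for all $k\ge0$. The numbers $r_j=u_j-u_{j+1}=\int\sigma^j(1-\sigma)\,d\rho$ are non-increasing, and $r_j=\beta^TB^{j-1}\beta$ for $j\ge1$. In particular, $t_k=\sqrt{r_{2k-1}}/u_k$.*

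2. *$1\le U_k\omega_k\le2$ for all $k\ge0$.*

3. *If $\mu_0\ge\lambda_1$ and $K=\sum_{b_i\ne0}w_i^2/(1-\lambda_i)$, then $\omega_k\le K/(k+1)$ and $u_k$ decreases to $1/K$.*

**Proof:** Let $D=(I-A)^{1/2}$, $c=Dw$ and $S=I-DPD=A+cc^T$. Then $MD=DS$ and $b=Dc$, so $u_k=c^TS^{k-1}c$ for $k\ge1$. Since $cc^T\preceq S\preceq I$, the vector $c$ is orthogonal to the kernel of $S$. Write $c=Sz$. Then $(c^Tz)^2\le z^TSz=c^Tz$, so $c^Tz\le1$.

Give each positive eigenvalue $\sigma$ of $S$ the mass $|c_\sigma|^2/\sigma$, where $c_\sigma$ is the projection of $c$ on its eigenspace. These masses add up to $c^Tz$. Placing the remaining mass at $0$ defines $\rho$, whose moments are positive because $c\ne0$. For $j\ge1$,

$$r_j=w^T(I-A)PM^{j-1}b=\beta^TB^{j-1}\beta .$$

This proves part 1.

Next let $\tau_j=w^TA^jw\ge0$. From $M^kb=AM^{k-1}b+u_kb$ it follows that $M^{k-1}b=\sum_{j<k}u_jA^{k-1-j}b$. Multiplying by $w^T$ gives $u_k=\sum_{j<k}u_j(\tau_{k-1-j}-\tau_{k-j})$. Since $\tau_0=1$, induction yields

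$$\sum_{j=0}^ku_j\tau_{k-j}=1\qquad(k\ge0). \tag{2}$$

The sum $\sum_{i,j\le k}u_i\tau_j=(k+1)U_k\omega_k$ contains every term with $i+j\le k$ and only terms with $i+j\le2k$. By (2) it lies between $k+1$ and $2k+1$, which proves part 2. In part 3, $\sum_j\tau_j=K$. This bounds $\omega_k$, and dominated convergence in (2) gives the limit of $u_k$. □

## 2. Maximizing

The normalization in $T$ can be removed by passing to the homogeneous map

$$F(y)=Ay+|y|\,b,$$

since the direction of $F(y)$ is $T(y/|y|)$. A similar device, with a linear normalization, leads to a renewal equation in the mutation model of [Kingman, 1978]. Here the departure from linearity is measured by

$$\eta(y)=|y|-w^Ty\ge0 .$$

**Lemma 2** *For $y\ne0$,*

$$F(y)=My+\eta(y)b,\qquad \Big|\frac y{|y|}-w\Big|^2=\frac{2\eta(y)}{|y|},\qquad \eta(F(y))\le\eta(y).$$

**Proof:** The two identities follow from the definitions. For the inequality, put $m=|y|$ and $d=y-mw$, so that $F(y)-mw=Ad$ and $|d|^2=2m\eta(y)$. Since $2m|F(y)|\le|F(y)|^2+m^2$,

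$$2m\,\eta(F(y))\le|F(y)-mw|^2=|Ad|^2\le|d|^2=2m\,\eta(y).\qquad\square$$

Until Theorem 2, the iterates are $x^k=T^k(0)$, so that $x^1=b/|b|$ is the standard initial value. Let $y^1=b$ and $y^{k+1}=F(y^k)$, and for $k\ge1$ write

$$m_k=|y^k|,\qquad \alpha_k=w^Ty^k,\qquad q_k=|Py^k|^2,\qquad \eta_k=m_k-\alpha_k .$$

Then $x^k=y^k/m_k$. Set $\eta_0=1$. As $\eta_1\le|b|\le1$, Lemma 2 gives

$$1=\eta_0\ge\eta_1\ge\eta_2\ge\dots\ge0. \tag{3}$$

Introduce the polynomials

$$h_k(\sigma)=\sum_{j=0}^k\eta_j\sigma^{k-j},\qquad H_k=h_k(1),$$

so that $h_k=\sigma h_{k-1}+\eta_k$. On $[0,1]$ they satisfy

$$H_k\sigma^k\le h_k(\sigma)\le H_k. \tag{4}$$

By Lemma 2, $y^k=h_{k-1}(M)b$, and hence $Py^k=h_{k-1}(B)\beta$. Lemma 1 now gives, for $k\ge1$,

$$\alpha_k=\int\sigma h_{k-1}\,d\rho,\qquad m_k=\int h_k\,d\rho,\qquad q_k=\int\sigma(1-\sigma)h_{k-1}^2\,d\rho. \tag{5}$$

Also $q_k=m_k^2-\alpha_k^2=2\eta_k\alpha_k+\eta_k^2$. Expanding $h_k^2=(\sigma h_{k-1}+\eta_k)^2$ therefore yields

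$$\int h_k^2\,d\rho=\int\sigma^2h_{k-1}^2\,d\rho+q_k=\int\sigma h_{k-1}^2\,d\rho. \tag{6}$$

The central estimate compares $q_k$ with the sequence $(r_j)$, which comes from the linear map $B$ alone.

**Proposition 1** *For every $k\ge1$,*

$$H_{k-1}^2\,r_{2k-1}\le q_k\le2H_{k-1}^2\,r_{k-1}.$$

**Proof:** The lower bound follows from (4) and (5). For the upper bound, put $p_k=\int(1-\sigma)h_k^2\,d\rho$. Since $q_k\le p_{k-1}$, it is enough to prove

$$p_k\le2H_k^2r_k\qquad(k\ge0). \tag{7}$$

For $k=0$ this holds because $p_0=r_0$. Let $k\ge1$, and suppose that $p_{k-1}\le Cr_{k-1}$, where $C=2H_{k-1}^2$.

Let $\pi=h_{k-1}^2-h_k^2$. By (6),

$$\int\pi\,d\rho=p_{k-1},\qquad\int\sigma\pi\,d\rho=p_k. \tag{8}$$

The polynomial

$$\tilde h(\sigma)=\sum_{j<k}(\eta_j-\eta_k)\sigma^{k-1-j}$$

has non-negative coefficients by (3), and

$$h_{k-1}-h_k=(1-\sigma)h_{k-1}-\eta_k=(1-\sigma)\tilde h-\eta_k\sigma^k .$$

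Thus, with $G=(h_{k-1}+h_k)\tilde h$,

$$\pi=(1-\sigma)G-\eta_k\sigma^k(h_{k-1}+h_k). \tag{9}$$

The polynomial $G$ also has non-negative coefficients, and

$$G(1)=(2H_{k-1}+\eta_k)(H_{k-1}-k\eta_k)\le C .$$

Hence $G(\sigma)/\sigma^{k-1}$ is a convex function of $\log\sigma$, and the set of $\sigma\in(0,1]$ on which it is at most $C$ is an interval containing $1$. If $s\in[0,1]$ is the left endpoint of that interval, then

$$(\sigma-s)\big(G(\sigma)-C\sigma^{k-1}\big)\le0\qquad(0\le\sigma\le1), \tag{10}$$

where the case $\sigma=0$ follows by continuity. Combining (8), (9) and (10), and using $s\le1$ and (4) in the second integral below, gives

$$\begin{aligned}
p_k-sp_{k-1}&=\int(\sigma-s)(1-\sigma)G\,d\rho+\eta_k\int(s-\sigma)\sigma^k(h_{k-1}+h_k)\,d\rho\\
&\le C(r_k-sr_{k-1})+\eta_k(H_{k-1}+H_k)\,r_k .
\end{aligned}$$

Now $\eta_k(H_{k-1}+H_k)=H_k^2-H_{k-1}^2$ and $sp_{k-1}\le sCr_{k-1}$. Therefore

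$$p_k\le(H_{k-1}^2+H_k^2)r_k\le2H_k^2r_k,$$

which proves (7). □

**Theorem 1** *Let $A$ be positive semidefinite, let $b\ne0$, and let $w$ be a maximizer of $f$ on $S^{n-1}$. Let $x^1=b/|b|$ and $x^{j+1}=T(x^j)$, and define $E_k$ by (1). Then for every $k\ge1$:*

1. *$|x^j-w|\ge\frac13E_k$ for all $1\le j\le k$.*

2. *$|x^j-w|\le3E_k$ for all $j\ge2k$.*

**Proof:** If $\beta=0$, then $b=u_1w$, so every $x^j$ equals $w$ and every $E_k$ is zero. Assume $\beta\ne0$. Then $r_1>0$, so $\rho$ has mass in $(0,1)$, and all $r_j$ and $q_j$ are positive.

Write $\varepsilon_j=|x^j-w|$, and let $\theta_j$ be the angle between $x^j$ and $w$. By (4) and (5),

$$\alpha_j\ge H_{j-1}u_j>0. \tag{11}$$

Thus $\theta_j$ is acute, $\cot\theta_j=\alpha_j/\sqrt{q_j}$, and $\sin\theta_j\le\varepsilon_j\le\tan\theta_j$.

Both parts use the following consequence of the Cauchy-Schwarz inequality. For any polynomial $h$ and any integer $l\ge0$,

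$$\int\sigma(1-\sigma^l)h\,d\rho\le\Big(\int\sigma(1-\sigma)h^2\,d\rho\Big)^{1/2}\sqrt{U_l-1}. \tag{12}$$

Indeed, the integrand on the left vanishes at $\sigma=1$, and $\sigma(1-\sigma^l)^2/(1-\sigma)\le\sigma+\dots+\sigma^l$ for $\sigma<1$.

For part 1, let $j\le k$. By (4), (5) and (12),

$$\alpha_j=\int\sigma^kh_{j-1}\,d\rho+\int\sigma(1-\sigma^{k-1})h_{j-1}\,d\rho\le H_{j-1}u_k+\sqrt{q_j}\sqrt{U_k-1}.$$

Proposition 1 gives $q_j\ge H_{j-1}^2r_{2j-1}\ge H_{j-1}^2r_{2k-1}$, and so $\cot\theta_j\le t_k^{-1}+\sqrt{U_k-1}$. The triangle inequality in the plane and part 2 of Lemma 1 then give

$$\frac1{\varepsilon_j}\le\sqrt{1+\cot^2\theta_j}\le\frac1{t_k}+\sqrt{U_k}\le\frac1{t_k}+\sqrt{\frac2{\omega_k}}\le\frac{1+\sqrt2}{E_k}<\frac3{E_k}.$$

For part 2, note first that (3) and (5) imply $m_j=\sum_{i=0}^j\eta_iu_{j-i}\ge\eta_jU_j$. By Lemmas 1 and 2,

$$\varepsilon_j^2\le\frac2{U_j}\le\frac2{U_k}\le2\omega_k\qquad(j\ge k). \tag{13}$$

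Now let $j\ge2k$. Proposition 1 gives $q_j\le2H_{j-1}^2r_{2k-1}$, so by (11)

$$\frac{u_j}{\sqrt{r_{2k-1}}}\le\sqrt2\cot\theta_j\le\frac{\sqrt2}{\varepsilon_j}.$$

Taking $h=\sigma^{k-1}$ and $l=j-k$ in (12), and then applying (13), gives

$$\frac{u_k-u_j}{\sqrt{r_{2k-1}}}\le\sqrt{U_j}\le\frac{\sqrt2}{\varepsilon_j}.$$

The sum of the last two inequalities is $1/t_k\le2\sqrt2/\varepsilon_j$. Together with (13), this shows that $\varepsilon_j\le2\sqrt2\,E_k\le3E_k$. □

To express the theorem as an iteration count, let $N(\varepsilon)=\inf\{k\ge1:E_k\le\varepsilon\}$. No iterate with index below $N(3\varepsilon)$ is within $\varepsilon$ of $w$, and every iterate with index at least $2N(\varepsilon/3)$ is.

When $\mu_0\ge\lambda_1$, the sequence $E_k$ can be read from the spectral decompositions of $A$ and $B$. Let $\beta_i$ be the non-zero coordinates of $\beta$ in an orthonormal eigenbasis of $B$, with corresponding eigenvalues $\sigma_i$. Summing the $r_j$ in Lemma 1 gives

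$$t_k=\frac{\big(\sum_i\beta_i^2\sigma_i^{2k-2}\big)^{1/2}}{K^{-1}+\sum_i\beta_i^2\sigma_i^{k-1}/(1-\sigma_i)},\qquad \omega_k=\sum_{b_i\ne0}w_i^2\,\frac{1-\lambda_i^{k+1}}{(k+1)(1-\lambda_i)} .$$

In the degenerate case Theorem 1 remains true, but neither the error nor $E_k$ tends to zero, because the iterates stay in the span of the $e^i$ with $b_i\ne0$. Applied to the problem restricted to that span, the theorem describes their approach to the stationary point with multiplier $\mu_0$. Reaching a maximizer requires another initial value, which is the subject of the next result.

**Theorem 2** *Let $A$ be positive semidefinite, let $b\ne0$, and let $w\in S_+^{n-1}$ be a maximizer. Let $x^0\in S^{n-1}_+$ and $x^k=T^k(x^0)$.*

1. *For all $k\ge0$, $|x^k-w|^2\le2\omega_k$. In particular, if $\mu_0\ge\lambda_1$, then $|x^k-w|^2\le2K/(k+1)$.*

2. *Suppose that $\kappa=\|B\|<1$, and let $\ell=w-(I-B)^{-1}\beta$. If $\ell^Tx^0>0$, then for all $k\ge0$,*

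$$|x^k-w|^2\le\frac{2|\ell|^2}{(1-\kappa)(\ell^Tx^0)^2}\,\kappa^k .$$

**Proof:** In this proof $y^k=F^k(x^0)$ and $\eta_k=\eta(y^k)$ for all $k\geq0$. By Lemma 2, the $\eta_k$ are non-increasing and $y^k=M^kx^0+\sum_{j<k}\eta_jM^{k-1-j}b$. The entries of $M$, $w$ and $x^0$ are non-negative, so

$$|y^k|=\eta_k+w^Ty^k\ge\sum_{j=0}^k\eta_ju_{k-j}\ge\eta_kU_k .$$

Part 1 now follows from Lemmas 1 and 2.

For part 2, let $\Gamma=(I-B)^{-1}$ and $\zeta=\Gamma\beta\in w^\perp$. Then $P(I-A)\ell=\beta-(I-B)\zeta=0$. Since $w^T\ell=1$, it follows that

$$\ell^TM=\ell^T,\qquad(I-A)\ell=(\ell^Tb)\,w,\qquad\ell^Tb=\ell^T(I-A)\ell\ge0. \tag{14}$$

Hence $\ell^Ty^k$ is non-decreasing, and $|y^k|\ge\ell^Tx^0/|\ell|$.

Put $v^k=Py^k$, $V_k=(v^k)^T\Gamma v^k$ and $d=v^k-\eta_kw$. Since $PAw=-\beta$, one has $v^{k+1}=Bv^k+\eta_k\beta=PAd$, and

$$\begin{aligned}
V_{k+1}&=(v^k)^TB^2\Gamma v^k+2\eta_k\zeta^TBv^k+\eta_k^2\zeta^T\beta,\\
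d^TAd&=(v^k)^TBv^k+2\eta_k\beta^Tv^k+\eta_k^2(1-b^Tw).
\end{aligned}$$

Add these, using $B^2\Gamma+B=\Gamma-I$, $B\zeta+\beta=\zeta$ and $|v^k|^2=2\eta_kw^Ty^k+\eta_k^2$. The result is

$$V_{k+1}+d^TAd=V_k-2\eta_k\ell^Ty^k-\eta_k^2\ell^Tb\le V_k .$$

As $\|PA^{1/2}\|^2=\kappa$,

$$(1-\kappa)V_{k+1}\le|PAd|^2\le\kappa\,d^TAd\le\kappa(V_k-V_{k+1}).$$

Thus $V_{k+1}\le\kappa V_k$, and $|v^k|^2\le V_k\le\kappa^k/(1-\kappa)$. Finally, $w^Tx^k\ge0$ gives $|x^k-w|^2\le2|v^k|^2/|y^k|^2$. □

For $b\ne0$, Theorem 2 supplies an explicit rate in every case of Hamaker's theorem, whose hypotheses are $x^0\in S_+^{n-1}$ and $x_1^0>0$.

1. If $\mu_0>\lambda_1$, then $\kappa\le\lambda_1<1$. By (14), $\ell$ is a positive multiple of $(I-A)^{-1}w$ and $\ell^Tb>0$. Hence $\ell^Tx^1>0$, and part 2 applies after at most one step.

2. If $\mu_0=\lambda_1$, part 1 applies.

3. If $\mu_0<\lambda_1$, the component of $x^k$ in the top eigenspace keeps its direction. Discarding the rest of that eigenspace makes $\lambda_1$ simple, with $w_1>0$. Then $\kappa<1$, and (14) gives $\ell=e^1/w_1$, so part 2 applies.

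## 3. Sharpness

Neither range of indices in Theorem 1 can be enlarged by more than a bounded number of steps, even if 3 is replaced by a larger constant. Moreover, both terms of $E_k$ are needed. The standard initial value is used throughout this section.

**Proposition 2** *For integers $k\ge1$ and $0\le d<2k$, there is a problem with $n=2$, $A$ positive definite and $b_1>0$ for which*

$$|x^{2k-d}-w|>\frac{2^d}{24}\,E_k .$$

**Proof:** Put $j=2k-d$ and $\delta=2^{-j-2}$, and take

$$A=\operatorname{diag}(1-\delta,0),\qquad w=\Big(\frac{\sqrt3}2,\frac12\Big),\qquad b=(I-A)w .$$

Since $|Ax+b|\ge\frac12$, the first coordinates of $x^i=T^i(0)$ satisfy $x_1^{i+1}\le2(x^i_1+\delta)$. Hence $x_1^j\le2^{j+1}\delta=\frac12$, and $|x^j-w|>\frac13$.

On the other hand, $\|B\|=(1-\delta)/4$, $|\beta|\le\frac12$ and $u_k\ge1/K\ge\delta$. Therefore

$$E_k\le t_k\le\frac{4^{1-k}}{2\delta}=2^{3-d}.$$

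This proves the strict inequality. By continuity it persists when the zero eigenvalue is replaced by a small positive number, with $b=(I-A)w$ as before. □

In this example Theorem 1 guarantees any fixed accuracy after $\log_2(1/\delta)+O(1)$ steps. The bound $\lambda_1/\mu=1-\delta$ on the rate would suggest a number of order $1/\delta$.

The next result shows that $E_k$ has the exact asymptotic order of the error.

**Proposition 3** *Suppose that $\mu_0\ge\lambda_1$ and $\beta\ne0$, and let $\sigma_*$ be the largest point of $(0,1)$ at which $\rho$ has mass. Then $E_k/\sigma_*^k$ has a finite positive limit, and $|x^k-w|/E_k$ has a limit in $[1,\infty)$.*

**Proof:** By Lemma 1, $t_k/\sigma_*^k$ has a finite positive limit. Since $\omega_k\ge1/(k+1)$, it follows that $E_k=t_k$ for large $k$.

By (5), (6) and (11), $1/K\le m_k\le(\int h_k^2\,d\rho)^{1/2}\le1$. Theorem 1 and Lemma 2 then give $\eta_k=O(\sigma_*^k)$. Hence $\sqrt{q_k}\le h_{k-1}(\sigma_*)|\beta|=O(k\sigma_*^k)$, and so $\eta_k\le q_k/m_k=O(k^2\sigma_*^{2k})$. Thus $\Lambda=\sum_j\eta_j\sigma_*^{-j}$ is finite, and it is at least $H=\sum_j\eta_j$.

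By dominated convergence, $h_k(\sigma)/\sigma_*^k$ tends to $\Lambda$ for $\sigma=\sigma_*$ and to $0$ for $0\le\sigma<\sigma_*$. Now (5) gives $q_k/r_{2k-1}\to\Lambda^2$ and $\alpha_k/u_k\to H$. Consequently $\tan\theta_k/t_k\to\Lambda/H$, and $|x^k-w|/\tan\theta_k\to1$. □

In particular, the range $j\le k$ in part 1 of Theorem 1 cannot be replaced by $j\le k+d_k$ with $d_k\to\infty$. Since $\omega_k\ge1/(k+1)$, the proposition also shows that $t_k$ cannot be dropped from (1).

To see that $\omega_k$ cannot be dropped, fix a small $a>0$ and take

$$A=\operatorname{diag}\big(1-\delta,\;1-a^2/2,\;0\big),\qquad w=\big(a,\;s,\;\sqrt{1-a^2-s^2}\big),\qquad b=(I-A)w .$$

When $\delta=0$, the first coordinate of $M^{k-1}b$ vanishes. The other two evolve under a $2\times2$ matrix with positive entries, which tends to $\operatorname{diag}(1-a^2/2,\,1-a^2)$ as $s\downarrow0$. Its unit Perron vector therefore tends to $e^2$, while $w^Te^2=s$. Also $\omega_k\to a^2$ as $k\to\infty$.

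Thus for small $s>0$ there is a $k$ with $t_k>1$ and $\omega_k<2a^2$, and both inequalities persist for small $\delta>0$. By (13), $|x^k-w|<2a$. The error can therefore be an arbitrarily small fraction of $\min(t_k,1)$.

## 4. Minimization

Let $Q$ be any real symmetric matrix, possibly indefinite, let $c\ne0$, and consider minimizing $\varphi(x)=\frac12x^TQx+c^Tx$ over $S^{n-1}$. For a fixed step $\gamma>0$ with $\gamma Q\preceq I$, the projected gradient iteration on the sphere is

$$x^1=-\frac c{|c|},\qquad x^{j+1}=\frac{x^j-\gamma\nabla\varphi(x^j)}{|x^j-\gamma\nabla\varphi(x^j)|}.$$

This is the iteration of $T$ for $A=I-\gamma Q\succeq0$ and $b=-\gamma c$, and $f=\frac12-\gamma\varphi$ on the sphere. After the scaling of Section 1, Theorem 1 therefore bounds the distance from these iterates to a minimizer of $\varphi$ from both sides, with the same constants. The variable-step map $R$ and the extrapolation scheme of [Hamaker, 2009] are not covered.

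## 5. Conclusion

For positive semidefinite $A$, non-zero $b$ and the initial value $b/|b|$, the error of the iterated gradient method is described at every stage by the smaller of two explicit quantities. One is the error of the linear iteration with matrix $M$, and the other is the square root of an average of the numbers $w^TA^jw$. The description is accurate up to a factor 3 in the error and a factor 2 in the number of steps, and the latter is optimal. For other initial values only upper bounds have been proved. Matching lower bounds for those, and a two-sided estimate of $f(w)-f(x^k)$ with universal constants, are not obtained here.

## REFERENCES

1. BECK, A. and VAISBOURD, Y., [Beck and Vaisbourd, 2018] **Globally solving the trust region subproblem using simple first-order methods**, SIAM J. Optim., V. 28 (2018), pp. 1951–1967.

2. CARMON, Y. and DUCHI, J. C., [Carmon and Duchi, 2020] **First-order methods for nonconvex quadratic minimization**, SIAM Review, V. 62 (2020); arXiv:2003.04546.

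3. ERICKSON, K. B., [Erickson, 1973] **The strong law of large numbers when the mean is undefined**, Trans. Amer. Math. Soc., V. 185 (1973), pp. 371–381.

4. GAO, B., LIU, X., CHEN, X. and YUAN, Y., [Gao et al., 2016] **On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem**, arXiv:1611.08781.

5. HAGER, W., [Hager, 2001] **Minimizing a quadratic over a sphere**, SIAM J. Optim., V. 12 (2001), pp. 188–208.

6. HAMAKER, C., [Hamaker, 2009] **Optimization of a constrained quadratic function**, Studies in Informatics and Control, V. 18 (2009).

7. JIANG, R. and LI, X., [Jiang and Li, 2022] **Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem**, Math. Oper. Res., V. 47 (2022); arXiv:1911.11955.

8. JOURNÉE, M., NESTEROV, Y., RICHTÁRIK, P. and SEPULCHRE, R., [Journée et al., 2010] **Generalized power method for sparse principal component analysis**, J. Mach. Learn. Res., V. 11 (2010), pp. 517–553.

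9. KALUZA, T., [Kaluza, 1928] **Über die Koeffizienten reziproker Potenzreihen**, Math. Z., V. 28 (1928), pp. 161–170.

10. KINGMAN, J. F. C., [Kingman, 1978] **A simple model for the balance between selection and mutation**, J. Appl. Probab., V. 15 (1978), pp. 1–12.

11. VU, T. and RAICH, R., [Vu and Raich, 2022] **On asymptotic linear convergence of projected gradient descent for constrained least squares**, IEEE Trans. Signal Process., V. 70 (2022); arXiv:2112.11760.

12. WU, S. and XIA, Y., [Wu and Xia, 2026] **Sharp gradient exponents for equality-constrained generalized trust-region subproblems**, arXiv:2612.36926.
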